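# An Exact One-Step Criterion for the Convergence of Random Iteration Schemes

Claude

*Autonomous unpublished manuscript*

Iteration schemes are studied in which the distribution of each new iterate is selected from a set that may depend on all earlier iterates. Descent of a distribution-valued merit function in the stochastic order is shown to bound the probability of an undesirable accumulation point. If the space is Polish, and the graph of the scheme and the set of undesirable points are analytic, then the best such bound equals the worst-case probability. It is attained by a merit function that uses no more memory than the scheme. Under the same hypotheses, convergence of the entire sequence to a point of a nonempty solution set is characterized as well.

## INTRODUCTION

Convergence proofs for algorithms described by point-to-set maps usually rest on a function that decreases along the iteration. Conditions of this kind were given by Zangwill [19], and were compared and weakened by Tishyadhigama, Polak, and Klessig [17]. Argyros and Szidarovszky [2, Theorem 1.1] extended them to nonstationary schemes with unlimited memory. Their three conditions force every accumulation point into the set $S$ of desirable points. If $S$ is a singleton and the iterates stay in a compact set, the sequence converges [2, Theorem 2.1].

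These theorems require descent at every possible step, which excludes most randomized methods. Also, the third condition of [2] refers to complete iteration sequences, so that every convergent scheme satisfies it vacuously. We consider schemes that combine arbitrary selection with chance, and ask for conditions on a *single step* that are both necessary and sufficient.

Descent in the mean [14] is sufficient but not necessary. The converse theorem of Teel, Hespanha, and Subbaraman [16] assumes a regular set-valued map and asymptotic stability in probability. Complete criteria without stability have been found in program verification. Majumdar and Sathiyanarayana [12] treat termination on countable spaces with finitely many choices per step. Abate *et al.* [1] treat finite combinations of recurrence conditions for countable Markov chains. Closest to our work are the distribution-valued ranking functions of Urabe, Hara, and Hasuo [18], whose values are distributions on $\mathbb N\cup\{\infty\}$. Kura and Unno [10] extended them to a complete criterion for such recurrence conditions on general Markov chains. We take the idea of distribution values from these two papers. Their completeness results involve no selection, and integer values are insufficient once selection is allowed (Example 2.3). Moreover, excluding accumulation points involves a neighborhood of every point outside $S$, and these neighborhoods may depend on the sample path.

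Section 1 extends [2, Theorem 1.1] to random schemes on arbitrary topological spaces. It then proves the main result, Theorem 1.2: for analytic schemes on a Polish space $X$, with $X\setminus S$ analytic, the new conditions determine the worst-case probability of failure exactly. No compactness, continuity, or stability is assumed. Section 2 gives the corresponding form of [2, Theorem 2.1], including weak convergence in separable Hilbert spaces, and discusses special cases and limitations.

## 1

### 1.1. *Random Algorithmic Models*

Let $X$ be a topological space equipped with a $\sigma$-algebra, let $\mathcal P(X)$ be the set of probability measures on it, and let $S\subseteq X$. Fix an integer $l\ge1$. The elements of
$$H=\bigcup_{k\ge l-1}X^{k+1}$$
are called *histories*. For $h=(x_0,\dots,x_k)$ we write $hx=(x_0,\dots,x_k,x)$ and $h|j=(x_0,\dots,x_j)$.

DEFINITION 1.1. A *random algorithmic model* assigns to each $h\in H$ a nonempty set $f(h)\subseteq\mathcal P(X)$. An *iteration sequence* starting from $(x_0,\dots,x_{l-1})\in X^l$ is a process $\{x_k\}$ with these initial values, adapted to a complete filtration $\{\mathcal F_k\}$, such that for $k\ge l-1$
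$$P(x_{k+1}\in\cdot\mid\mathcal F_k)=\gamma_k,\qquad \gamma_k\in f(x_0,\dots,x_k)\quad\text{a.s.}\tag{1.1}$$
Here $\gamma_k$ is an $\mathcal F_k$-measurable random probability measure.

The model of [2] is the case in which every $f(h)$ consists of point masses $\delta_x$. We call $z$ an *accumulation point* of $\{x_k\}$ if each neighborhood of $z$ contains $x_k$ for infinitely many $k$.

DEFINITION 1.2. The model is *almost surely convergent* if, for every iteration sequence, all accumulation points lie in $S$ with probability one.

For converse results $X$ will be Polish (separable and completely metrizable), with its Borel sets, and $\mathcal P(X)$ will carry the weak topology. A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space.

DEFINITION 1.3. A model on a Polish space is *Borel*, respectively *analytic*, if its graph $\{(h,\gamma):\gamma\in f(h)\}$ is so. A *state map* is a Borel map $\pi$ from $H$ into a Polish space such that, whenever $\pi(h)=\pi(h')$, the histories $h,h'$ have the same last entry, $f(h)=f(h')$, and $\pi(hx)=\pi(h'x)$ for all $x$.

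The identity is always a state map. If $f(h)$ depends only on $(k,x_{k-l+1},\dots,x_k)$, we speak of an *$l$-step process*, and this vector is a state map. For a *stationary* $l$-step process the entry $k$ can be omitted.

### 1.2. *Convergence Criteria for Random Models*

Put $I=[-\infty,\infty]$. Every nonincreasing left-continuous function $\mathbb R\to[0,1]$ is the *tail* $t\mapsto\mu([t,\infty])$ of a unique $\mu\in\mathcal P(I)$.

DEFINITION 1.4. A *merit function* is a map $C:H\times\mathbb R\to[0,1]$ that is universally measurable in $h$ for each $t$, and is a tail in $t$ for each $h$. It is *nonnegative* if $C(h,0)=1$ for all $h$.

Thus $C(h,t)$ is the probability that the merit of $h$ is at least $t$, and $C(h,\infty)=\lim_{t\to\infty}C(h,t)$ is the mass at $+\infty$. The tail after one step with distribution $\gamma$ is
$$C^\gamma(h,t)=\int C(hx,t)\,\gamma(dx).$$
We say that $C$ *descends at level $t$ on $A\subseteq X$* if there are $s>t$ and $N$ such that
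$$C^\gamma(h,t)\le C(h,s)\tag{1.2}$$
whenever $h=(x_0,\dots,x_k)$, $k\ge N$, $x_k\in A$, and $\gamma\in f(h)$. This property passes to subsets and to finite unions.

Consider the following conditions.

$(R_1)$ For each $z\notin S$ there are a neighborhood $U$ of $z$, a real $b$, and an integer $N$ such that $C(h,b)=1$ whenever $k\ge N$ and $x_k\in U$.

$(R_2)$ $C^\gamma(h,t)\le C(h,t)$ for all $h\in H$, $\gamma\in f(h)$, and $t\in\mathbb R$.

$(R_3)$ For each $z\notin S$ and $t\in\mathbb R$, $C$ descends at level $t$ on some neighborhood of $z$.

The next lemma turns inequalities between distributions into inequalities between numbers. It combines quantile coupling, in the form of the distributional transform [15], with a linking construction in the spirit of [5].

LEMMA 1.1. *For $k\ge0$ let $\mu_k,\nu_k$ be $\mathcal F_k$-measurable random elements of $\mathcal P(I)$, with tails $C_k,D_k$. Suppose that $E[\mu_{k+1}(B)\mid\mathcal F_k]=\nu_k(B)$ for all Borel $B$. Call a sequence $\{\xi_k\}$ in $I$ compatible with a sample point if, at that point, for all $k$ and all real $s,t$,*
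$$C_k(s)=1\ \Longrightarrow\ \xi_k\ge s,\tag{1.3}$$
$$D_k(t)\le C_k(s)\ \text{ and }\ \xi_{k+1}\ge t\ \Longrightarrow\ \xi_k\ge s.\tag{1.4}$$
*Let $-\infty<r\le\infty$. Then, outside an event of probability at most $E\mu_0([r,\infty])$, there is a compatible sequence with $\xi_0<r$.*

*Proof.* For $u\in[0,1]$ put $a_k(u)=\sup\{s\in\mathbb R:C_k(s)\ge u\}$, where $\sup\emptyset=-\infty$. By left continuity,
$$a_k(u)\ge s\iff C_k(s)\ge u.\tag{1.5}$$
For $b\in I$ let $\kappa_k(b,\cdot)$ be the law of $a_k(u)$, where
$$u=\nu_k((b,\infty])+\theta\,\nu_k(\{b\})$$
and $\theta$ is uniform on $(0,1)$. This kernel is $\mathcal F_k\otimes\mathcal B(I)$-measurable. If $b$ has law $\nu_k$ and is independent of $\theta$, then $u$ is uniform. Hence $\kappa_k$ carries $\nu_k$ to $\mu_k$. Since $u\le\nu_k([b,\infty])$, relation (1.5) also shows that $\kappa_k(b,\cdot)$-almost every $a$ satisfies
$$C_k(s)<\nu_k([b,\infty])\qquad\text{for all real }s>a.\tag{1.6}$$
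It suffices to require (1.6) for rational $s$, so this is a jointly measurable condition. For $(a,b)=(\xi_k,\xi_{k+1})$ it implies (1.3) and (1.4).

Define a random probability measure $\Pi_N$ on the compact space $I^{\mathbb N}$ as follows. Draw $\xi_N$ from $\mu_N$, then draw $\xi_k$ from $\kappa_k(\xi_{k+1},\cdot)$ for $k=N-1,\dots,0$, and put $\xi_k=0$ for $k>N$.

Let $\varphi$ be a continuous function of $\xi_0,\dots,\xi_m$. For $N\ge m$ let $G_N(a)$ be its mean when this procedure is started at $\xi_N=a$. The function $G_{N+1}(b)=\int G_N(a)\,\kappa_N(b,da)$ is $\mathcal F_N\otimes\mathcal B(I)$-measurable, and therefore
$$E[\Pi_{N+1}(\varphi)\mid\mathcal F_N]=\int G_{N+1}\,d\nu_N=\int G_N\,d\mu_N=\Pi_N(\varphi).$$
Thus $\{\Pi_N(\varphi)\}_{N\ge m}$ is a bounded martingale. Using a countable dense set of such $\varphi$, we see that $\Pi_N$ almost surely converges weakly to a random probability measure $\Pi$, and that $E[\Pi(\varphi)\mid\mathcal F_m]=\Pi_m(\varphi)$. By the monotone class theorem,
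$$E\,\Pi(g)=E\,\Pi_m(g)$$
for every bounded $\mathcal F_m\otimes\mathcal B(I^{m+1})$-measurable $g$.

Take $m=k+1$ and let $g$ be the indicator of (1.6). It follows that $\Pi$ is almost surely concentrated on compatible sequences. Taking $m=0$ gives $E\,\Pi\{\xi_0\ge r\}=E\mu_0([r,\infty])$. The event $\Pi\{\xi_0\ge r\}=1$ has at most this probability, and almost everywhere outside it the required sequence exists. ∎

THEOREM 1.1. *Let $C$ satisfy $(R_1)$, $(R_2)$, and $(R_3)$. Then an iteration sequence starting from $h\in X^l$ has an accumulation point outside $S$ with outer probability at most $C(h,\infty)$.*

*Proof.* Write $h_k=(x_0,\dots,x_k)$, $C_k(t)=C(h_k,t)$, and $D_k(t)=C^{\gamma_k}(h_k,t)$. These are tails. For bounded measurable $g$, (1.1) gives
$$E[g(h_{k+1})\mid\mathcal F_k]=\int g(h_kx)\,\gamma_k(dx).$$
The same holds for bounded universally measurable $g$, since such a function lies between two measurable functions that agree almost surely at $h_{k+1}$. Hence Lemma 1.1 applies, with indices starting at $l-1$.

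Outside an event of probability at most $C(h,\infty)$, we have $\gamma_k\in f(h_k)$ for all $k$, and there is a compatible sequence with $\xi_{l-1}<\infty$. Fix such a sample point and such a sequence. By $(R_2)$ and (1.4), $\{\xi_k\}$ is nonincreasing. Let $t<\infty$ be its limit. We have:

$(*)$ If $t$ is real and $C$ descends at level $t$ on $A$, then $x_k\in A$ for only finitely many $k$.

Indeed, otherwise (1.2) and (1.4) would give $\xi_k\ge s>t$ infinitely often.

Suppose that $z\notin S$ is an accumulation point. By $(R_1)$ and (1.3), $\xi_k\ge b$ infinitely often, so $t$ is real. Now $(R_3)$ contradicts $(*)$. ∎

*Remark 1.* For a deterministic model let $C(h,\cdot)$ be the tail of the point mass at $c_k(x_k)$. Then $(R_1)$ and $(R_2)$ become the local lower bound and the monotonicity used in [2]. Inequality (1.2) says that
$$c_k(x_k)<s\ \Longrightarrow\ c_{k+1}(x')<t\quad\text{for every successor }x'.\tag{1.7}$$
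This is a condition of the type studied in [17], written in a form reminiscent of Meir and Keeler [13].

*Remark 2.* If conditions along iteration sequences are admitted, as in [2], the proof needs less than $(R_3)$. It suffices that on almost every path with an accumulation point outside $S$, each real $t$ has an $s>t$ with $D_k(t)\le C_k(s)$ infinitely often. Also, if $(R_2)$ holds only for $k\ge N_1$, one may start at $N_1$ and obtain the bound $E\,C_{N_1}(\infty)$.

In this form the theorem contains [2, Theorem 1.1]. On such a path the first two conditions of [2] make $c_k(x_k)$ eventually decrease to a real $c^*$. For $t<c^*$ take $s=c^*$. For $t>c^*$ we have $D_k(t)=0$ for large $k$, and the third condition of [2] asserts this for $t=c^*$.

### 1.3. *Necessity of the Criteria*

All spaces in this subsection are Polish, and $\mathcal N=\mathbb N^{\mathbb N}$. A real function $g$ is *upper semianalytic* if all sets $\{g>a\}$ are analytic. We use the following known results.

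(F1) Analytic sets are universally measurable, and each analytic subset of $Y$ is the projection of a closed subset of $Y\times\mathcal N$. Injective Borel images of Borel sets are Borel. Every Borel set is a continuous bijective image of a closed subset of $\mathcal N$ [8, 21.10, 14.3, 15.1, 13.7].

(F2) If $A\subseteq Y'\times Y$ is analytic, so is $\{(p,\mu,r):\mu(A_p)>r\}$, where $A_p$ is the section at $p$ and $\mu\in\mathcal P(Y)$ [8, 29.26].

(F3) (First reflection theorem [8, 35.10].) Let $\Phi$ be a property of analytic subsets of $Y$. Suppose that $\{p:\Phi(A_p)\text{ fails}\}$ is analytic for every $Y'$ and every analytic $A\subseteq Y'\times Y$. Then each analytic set with property $\Phi$ is contained in a Borel set with property $\Phi$.

For the last two results let $\Gamma\subseteq Y\times\mathcal P(Y)$ be Borel, with nonempty sections $\Gamma(y)$. A *strategy* at $y_0$ selects the conditional law of $y_{n+1}$ from $\Gamma(y_n)$ as a universally measurable function of the past.

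(F4) If $g$ is bounded and upper semianalytic, so is
$$Lg(y)=\sup_{\gamma\in\Gamma(y)}\int g\,d\gamma.$$
The supremum is attained within any $\eta>0$ by a universally measurable selection [3, Propositions 7.47, 7.48, 7.50].

(F5) (Maitra, Purves, and Sudderth [11].) Let $M(A)$ be the supremum, over strategies at $y_0$, of the probability that $(y_1,y_2,\dots)\in A$. If $A$ is analytic, then $M(A)=\inf M(\{\tau<\infty\})$, the infimum being over Borel stopping times $\tau$ with $A\subseteq\{\tau<\infty\}$.

A *tree* is a set of histories that contains, with $h$, all its initial segments $h|j$, $j\ge l-1$. A *branch* is an infinite sequence all of whose initial histories lie in the tree. The next lemma derives a Borel supermartingale from (F5), by a separation argument of the kind developed by Dellacherie [4].

LEMMA 1.2. *Consider a Borel model on $Z$, an analytic set $B\subseteq Z^{\mathbb N}$, a nonempty Borel set $K\subseteq Z^l$, and numbers $r<r'$. Suppose that every iteration sequence starting in $K$ belongs to $B$ with probability at most $r$. Then there are a Borel tree $T$ with no branch in $B$, and a Borel function $W:H\to[0,1]$, such that $W=1$ outside $T$, $W\le r'$ on $K$, and*
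$$\int W(hz)\,\gamma(dz)\le W(h)\qquad(h\in H,\ \gamma\in f(h)).\tag{1.8}$$

*Proof.* Add an isolated point $o$ to $H$, and call the resulting space $Y$. Put
$$\Gamma(o)=\{\delta_h:h\in K\},\qquad\Gamma(h)=\{\delta_h\otimes\gamma:\gamma\in f(h)\}.$$
By (F1), $\Gamma$ is Borel. A strategy at $o$ chooses a point of $K$ and then generates the successive histories of an iteration sequence. The set $B'$ of sequences of successive histories of elements of $B$ is analytic, and $M(B')\le r$. By (F5) there is a Borel stopping time $\tau$, finite on $B'$, with $M(\{\tau<\infty\})\le r'$.

Let $T$ consist of those $h=(z_0,\dots,z_k)$ for which $\tau>k-l+2$ on the sequences beginning with $h|(l-1),\dots,h|k$. This is a Borel tree with no branch in $B$. Every strategy at $o$ enters $H\setminus T$ with probability at most $r'$.

All functions below take values in $[0,1]$. Put $Qg=\max(g,Lg)$ and $Q^\infty g=\sup_NQ^Ng$. These operators preserve upper semianalyticity. Since $L$ commutes with increasing limits, $LQ^\infty g\le Q^\infty g$ and $Q^\infty Q^\infty g=Q^\infty g$.

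Let $g_0$ be the indicator of $H\setminus T$. Using the selections of (F4) for $N$ steps, we obtain a strategy that enters $H\setminus T$ with probability at least $Q^Ng_0(o)-N\eta$. Hence $Q^\infty g_0\le w_0$, where $w_0(o)=\min(r',1)$ and $w_0=1$ on $H$.

We claim that each operator $O$ among $L$, $Q^N$, $Q^\infty$ has the following property: *if $g$ is upper semianalytic, $w$ is Borel, and $Og\le w$, then $Og'\le w$ for some Borel $g'\ge g$.*

For $L$, let $\lambda$ be Lebesgue measure. For analytic $A\subseteq Y\times[0,1]$, let $\Phi(A)$ mean that $(\gamma\otimes\lambda)(A)\le w(y)$ for all $(y,\gamma)\in\Gamma$. By (F2), $\Phi$ satisfies the hypothesis of (F3). The analytic set $\{(y,u):u<g(y)\}$ has property $\Phi$, so it lies in a Borel set $A'$ with this property. Take $g'(y)=\lambda(A'_y)$.

For $Q$ take $\min(g',w)$. If $Q^{N+1}g\le w$, the case of $Q$ gives a Borel $w'\ge Q^Ng$ with $Qw'\le w$, and induction applies to $Q^Ng\le w'$. For $Q^\infty$ take the infimum of the functions obtained for the operators $Q^N$. This proves the claim.

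Applying the claim to $Q^\infty g_j$ for $j=0,1,\dots$, choose Borel functions $g_{j+1}\ge Q^\infty g_j$ with $Q^\infty g_{j+1}\le w_0$. Their increasing limit $W$ satisfies $g_0\le W\le w_0$ and $LW=\sup_jLg_j\le W$. This gives (1.8), and $W(h)\le LW(o)\le r'$ for $h\in K$. ∎

The next lemma involves no probability. Its lexicographic coding follows the pattern of scales in descriptive set theory [8, Section 36] and of progress measures [9].

LEMMA 1.3. *Let $T$ be a Borel tree on $Z$, and let $\mathcal A$ be a nonempty countable family of closed subsets of $Z$. There is a Borel function $c:T\to[0,1)$, with $c(hz)\le c(h)$ whenever $h,hz\in T$, that has the following property.*

*Say that $A\in\mathcal A$ stalls at $t\in[0,1)$ if for every $s>t$ there are $h,hz\in T$, with the last entry of $h$ in $A$, such that*
$$t\le c(hz)\le c(h)<s.\tag{1.9}$$
*If some set stalls at $t$, then a single branch of $T$ visits infinitely often every set that stalls at $t$.*

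*Proof.* Partition $[0,1)$ into the intervals
$$J_m=[\tfrac12-2^{-m-1},\ \tfrac12-2^{-m-2})\quad(m=0,1,\dots),\qquad J_\infty=[\tfrac12,1).$$
Partition each of them in the same proportions, and continue. Every number in $[0,1)$ receives a sequence of digits from $\mathbb N\cup\{\infty\}$, and numbers are ordered lexicographically by their digits. Every sequence with infinitely many finite digits occurs, because the closure of a subinterval with a finite digit lies in its parent interval. All intervals are open on the right. Consequently, if $t_i\ge t$ and $t_i\to t$, then each digit of $t_i$ eventually equals that of $t$.

For $j\ge l-1$ use (F1) to choose a Borel bijection $e_j$ of $T\cap Z^{j+1}$ onto a closed subset of $\mathcal N$, with continuous inverse. List $\mathcal A$ as $A_0,A_1,\dots$, each set appearing infinitely often. Give $h=(z_0,\dots,z_k)\in T$ two kinds of digits:

(a) digit $(j,m)$ is the $m$th coordinate of $e_j(h|j)$ if $j\le k$, and is $\infty$ otherwise;

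(b) digit $n$ is the least $j$ with $n\le j\le k$ and $z_j\in A_n$, and is $\infty$ if there is none.

Arrange these digits in one sequence, in an order independent of $h$. Infinitely many are finite, so they define a number $c(h)$. Each digit is a Borel function, hence so is $c$. When $h$ is extended, a digit either stays the same or drops from $\infty$ to a finite value. Thus $c(hz)\le c(h)$.

Suppose that $A$ stalls at $t$. For $s=t+1/i$ choose $h_i\in Z^{k_i+1}$ and a one-step extension of it as in (1.9). Each digit of both histories eventually equals that of $t$. It follows that $k_i\to\infty$: if $k_i=k$ infinitely often, digit $(k+1,0)$ of $t$ would be both infinite and finite.

Fix $j\ge l-1$. Since $k_i\ge j$ eventually, the digits $(j,m)$ of $t$ are finite and form a point $p_j=\lim_ie_j(h_i|j)$ of $\mathcal N$. The range of $e_j$ is closed, so
$$h_i|j\to e_j^{-1}(p_j)\in T.$$
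These limits extend one another as $j$ grows. They define a branch $\{z_j^*\}$ that depends on $t$ alone.

Let $A_n=A$. Digit $n$ of $h_i$ is finite once $k_i\ge n$, so digit $n$ of $t$ is an integer $j\ge n$. For large $i$ the entry of $h_i$ with index $j$ lies in $A$. Since $A$ is closed, $z_j^*\in A$. As $n$ can be arbitrarily large, the branch visits $A$ infinitely often. ∎

We now combine countably many trees in one merit function. Sequences of regions that are left with controlled probability also appear in [12]. Minimizing over all histories with the same state adapts a familiar way of removing memory in infinite games; compare [6].

LEMMA 1.4. *Consider an analytic model on $X$ with a state map $\pi$. Let $B\subseteq X^{\mathbb N}$ be analytic, let $\mathcal A$ be a nonempty countable family of closed subsets of $X$, and let $v:X^l\to[0,1]$ be Borel. Suppose that, for each $h\in X^l$, every iteration sequence starting from $h$ lies in $B$ with probability at most $v(h)$.*

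*Then there is a nonnegative merit function $C$, depending on $h$ only through $\pi(h)$, that satisfies $(R_2)$ and $C(\cdot,\infty)\le v$ on $X^l$. Moreover, for each real $t$ one of the following holds:*

(i) *$C$ descends at level $t$ on every $A\in\mathcal A$;*

(ii) *there is a sequence $x^*\notin B$ such that $C$ descends at level $t$ on every $A\in\mathcal A$ that $x^*$ visits only finitely often.*

*Proof.* Write the graph of $f$ as the projection of a closed set $G\subseteq H\times\mathcal P(X)\times\mathcal N$, and put $Z=X\times\mathcal N$. For a history $\hat h$ on $Z$ whose $X$-components form $h$, set $\pi(\hat h)=\pi(h)$ and
$$\hat f(\hat h)=\{\gamma\otimes\delta_w:(h,\gamma,w)\in G\}.$$
By (F1) this is a Borel model. Its iteration sequences project to iteration sequences of $f$. We transfer $B$, $\mathcal A$, and $v$ to $Z$ by means of the projection.

Enumerate as $(r_n,r_n')$, $n\ge0$, the pairs of rationals $r<r'$ for which $\{v\le r\}$ is nonempty. Lemma 1.2, applied with $K=\{v\le r_n\}$, gives $T_n$ and $W_n$. Lemma 1.3 gives $c_n:T_n\to[0,1)$. Call $(n,\hat h)$ *admissible for* $(h,t)$ if
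$$\hat h\in T_n,\qquad\pi(\hat h)=\pi(h),\qquad n+c_n(\hat h)<t.$$
With the convention $\inf\emptyset=1$, define
$$C(h,t)=\inf\{W_n(\hat h):(n,\hat h)\text{ is admissible for }(h,t)\}.\tag{1.10}$$

This function is nonincreasing and left-continuous in $t$, equals $1$ for $t\le0$, and depends on $h$ only through $\pi(h)$. For $a\le1$ the set $\{h:C(h,t)<a\}$ is a countable union of projections of Borel sets, so it is universally measurable. Thus $C$ is a nonnegative merit function.

Let $h\in X^l$ and $v(h)\le r_n<r_n'<1$. Any $\hat h$ over $h$ has $W_n(\hat h)\le r_n'<1$, and so belongs to $T_n$. Hence $C(h,n+1)\le r_n'$. This proves $C(h,\infty)\le v(h)$, the case $v(h)=1$ being trivial.

Next we show that (1.2) holds for all $\gamma\in f(h)$ provided that
$$m+c_m(\hat hz)<t\quad\text{whenever }(m,\hat h)\text{ is admissible for }(h,s)\text{ and }\hat hz\in T_m.\tag{1.11}$$
Let $(m,\hat h)$ be admissible for $(h,s)$, and let $\gamma\in f(h)$. Since $\pi$ is a state map, $\gamma\otimes\delta_w\in\hat f(\hat h)$ for some $w$. For every $x$, with $z=(x,w)$, we have
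$$C(hx,t)\le W_m(\hat hz).$$
Indeed, either $(m,\hat hz)$ is admissible for $(hx,t)$, or $\hat hz\notin T_m$ and the right side is $1$. Integration and (1.8) give $C^\gamma(h,t)\le W_m(\hat h)$. Taking the infimum gives (1.2).

For $s=t$, condition (1.11) follows from the monotonicity of $c_m$. This proves $(R_2)$.

If $t<0$, then (i) holds with $s=0$. Let $n\le t<n+1$ with $n\ge0$, and suppose that $A$ does not stall at $t-n$ for $(T_n,c_n)$. Then there is $s\in(t,n+1]$ such that
$$n+c_n(\hat h)<s\ \Longrightarrow\ n+c_n(\hat hz)<t$$
whenever $\hat h,\hat hz\in T_n$ and $\hat h$ ends in $A$. For every $h$ ending in $A$, this is (1.11) in the case $m=n$. For $m<n$ we have $m+c_m<n\le t$, and no pair with $m>n$ is admissible for $(h,s)$. Hence $C$ descends at level $t$ on $A$.

If no set stalls at $t-n$, we obtain (i). Otherwise let $x^*$ be the projection of the branch provided by Lemma 1.3. It is not in $B$, and a set that it visits only finitely often does not stall. This gives (ii). ∎

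We can now prove the main result.

THEOREM 1.2. *Consider an analytic model on a Polish space $X$, with $X\setminus S$ analytic. Let $\pi$ be a state map and let $v:X^l\to[0,1]$ be Borel. The following are equivalent.*

(a) *For each $h\in X^l$, every iteration sequence starting from $h$ has an accumulation point outside $S$ with probability at most $v(h)$.*

(b) *Some merit function satisfies $(R_1)$, $(R_2)$, $(R_3)$, and $C(\cdot,\infty)\le v$ on $X^l$.*

(c) *There is such a merit function that is nonnegative and depends on $h$ only through $\pi(h)$.*

*Proof.* Let $B$ be the set of sequences with an accumulation point in $X\setminus S$. The relation "$z$ is an accumulation point of $\{x_k\}$" is Borel, so $B$ is analytic and hence universally measurable. Clearly (c) implies (b), and (b) implies (a) by Theorem 1.1.

Assume (a). Apply Lemma 1.4 to $B$ and to the closures of the members of a countable base. Nonnegativity gives $(R_1)$, so only $(R_3)$ remains. Fix $z\notin S$ and $t$. In case (i) any basic neighborhood of $z$ will do. In case (ii), $z$ is not an accumulation point of $x^*$. It therefore has a basic neighborhood whose closure $x^*$ visits only finitely often, and $C$ descends at level $t$ on this neighborhood. ∎

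COROLLARY. *Under the hypotheses of Theorem 1.2, the model is almost surely convergent if and only if some merit function satisfies $(R_1)$–$(R_3)$ and $C(\cdot,\infty)=0$ on $X^l$. In general, for every $h\in X^l$,*
$$\sup P\big(\{x_k\}\text{ has an accumulation point outside }S\big)=\min_C\,C(h,\infty).\tag{1.12}$$
*The supremum is over the iteration sequences starting from $h$, and the minimum is over the merit functions satisfying $(R_1)$–$(R_3)$.*

*Proof.* For the first assertion take $v=0$. For the second, let $v$ equal the left side of (1.12) at $h$ and equal $1$ elsewhere, and use Theorems 1.1 and 1.2. ∎

*Remark.* The merit function (1.10) satisfies its descent inequalities for all $k\ge l-1$, so the thresholds $N$ are not needed in (c).

## 2

### 2.1. *Convergence of the Entire Sequence*

An almost surely convergent model may generate sequences with several accumulation points, or with none. In [2, Theorem 2.1] this is prevented by assuming that $S$ is a singleton and that the iterates lie in a compact set. Both assumptions can be avoided. Let $S\ne\emptyset$, and consider the condition

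$(R_4)$ For each $t\ge0$ there is $z_t\in S$ such that $C$ descends at level $t$ on the complement of every neighborhood of $z_t$.

THEOREM 2.1. *If a nonnegative merit function satisfies $(R_2)$ and $(R_4)$, then an iteration sequence starting from $h$ fails to converge to a point of $S$ with outer probability at most $C(h,\infty)$.*

*Conversely, let the model, $X$, $S\neq\emptyset$, $\pi$, and $v$ be as in Theorem 1.2. Suppose that this probability is at most $v(h)$ for every $h\in X^l$ and every iteration sequence starting from $h$. Then some nonnegative merit function, depending only on $\pi(h)$, satisfies $(R_2)$, $(R_4)$, and $C(\cdot,\infty)\le v$ on $X^l$.*

*Proof.* Choose a compatible sequence as in the proof of Theorem 1.1. By (1.3) its limit $t$ is nonnegative. By $(R_4)$ and $(*)$, the iterates eventually stay in each neighborhood of $z_t$. Thus $x_k\to z_t$.

For the converse, the convergent sequences form a Borel set, by Cauchy's criterion in a complete metric, and the limit is a Borel function on this set. Hence the set $B$ of sequences that do not converge to a point of $S$ is analytic. Apply Lemma 1.4 to $B$ and to the complements of the members of a countable base. In case (i) choose $z_t\in S$ arbitrarily. In case (ii) put $z_t=\lim x^*_k\in S$. Then $x^*$ visits the complement of each basic neighborhood of $z_t$ only finitely often, which gives $(R_4)$. ∎

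THEOREM 2.2. *Let $X$ be a separable Hilbert space. Both parts of Theorem 2.1 remain true when convergence, and the neighborhoods in $(R_4)$, refer to the weak topology. Borel and analytic sets are still taken in the norm topology.*

*Proof.* The first part of Theorem 2.1 holds for every topology. For the second, fix an orthonormal basis $\{e_i\}$. A sequence converges weakly if and only if it is bounded and each coordinate converges. This is a Borel condition, and the weak limit is a Borel function, so the set $B$ of failures is again analytic. Apply Lemma 1.4 to the complements of the norm-open sets
$$V=\{x:\|x\|<M,\ \ p_i<\langle x,e_i\rangle<q_i\ \ (i\le n)\},$$
where $M,p_i,q_i$ are rational. The empty set is among these $V$, so in case (i) $C$ descends on $X$, and any $z_t\in S$ will do.

In case (ii) let $z_t$ be the weak limit of $x^*$, and take $M>\sup_k\|x_k^*\|$. On bounded sets the weak topology is that of coordinatewise convergence. Each weak neighborhood of $z_t$ therefore contains a set $V\ni z_t$ with this $M$. Since $x_k^*\in V$ for large $k$, condition $(R_4)$ follows. ∎

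### 2.2. *Stationary $l$-Step Methods*

For $y=(x^{(1)},\dots,x^{(l)})$ write $y\cdot x=(x^{(2)},\dots,x^{(l)},x)$.

THEOREM 2.3. *Consider an analytic stationary $l$-step process on a Polish space $X$, and let $s^*\in X$. Every iteration sequence converges almost surely to $s^*$ if and only if there is a universally measurable family of distributions $\mu_y$ on $[0,\infty)$, $y\in X^l$, for which the inequality*
$$\int\mu_{y\cdot x}([t,\infty))\,\gamma(dx)\le\mu_y([s,\infty))\qquad(\gamma\in f(y))\tag{2.1}$$
*holds in the following two cases:*

(a) *for all $y$, whenever $s=t$;*

(b) *for each $t\ge0$ and each neighborhood $U$ of $s^*$, with some $s=s(t,U)>t$, for all $y$ with $x^{(l)}\notin U$.*

*Proof.* Apply Theorem 2.1 with $S=\{s^*\}$, $v=0$, and the last $l$ iterates as the state map. Every state $y$ is also an initial history, so $\mu_y$ has no mass at $\infty$. ∎

The next two examples show what cannot be improved in the converse results. Both are deterministic, with $l=1$. For a merit function $C_k(x,t)$ depending on $k$ and the last iterate, and for $0<u<1$, consider the quantile
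$$c_k(x)=\sup\{t:C_k(x,t)\ge u\}.$$
By (1.5), condition $(R_2)$ makes it nonincreasing along the iteration, and (1.2) implies (1.7).

EXAMPLE 2.1. *Analyticity cannot be omitted.* Let $X=[0,1]$ and $S=\{0\}$. Choose distinct points $a_\alpha\ne0$ indexed by the countable ordinals. Every point may move to $0$, and $a_\alpha$ may also move to any $a_\beta$ with $\beta<\alpha$. All iteration sequences reach $0$ and stay there.

Suppose that Theorem 1.2(c) held with $v=0$ and the last iterate as the state. Then the quantile $c$ is real and independent of $k$. Applying (1.7) at $z=a_\alpha$ and $t=c(a_\alpha)$ gives $c(a_\beta)<c(a_\alpha)$ for $\beta<\alpha$. This is impossible, since $\mathbb R$ has no uncountable well-ordered subset.

EXAMPLE 2.2. *The merit function cannot be required to be continuous, even if it may depend on $k$.* On the circle $\mathbb R/\mathbb Z$ iterate the continuous map $x\mapsto\min(2x,1)$, $0\le x\le1$, with $S=\{0\}$. Every orbit reaches $0$. Suppose that distributions $\mu_k(x)$, weakly continuous in $x$, satisfy $(R_1)$–$(R_3)$, and that $\mu_0(0)$ has no mass at $\infty$.

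Choose $u$ at which the quantile functions of all the $\mu_k(0)$ are continuous. Then each $c_k$ is continuous at $0$. The orbit of $2^{-m}$ passes through $1/2$, so $(R_1)$ at $1/2$ and continuity bound $c_k(0)$ from below, uniformly in $k$. Thus $c_k(0)$ decreases to a real $t$.

Take $s$ and $N$ from $(R_3)$ for $z=1/2$ and this $t$. Choose $k\ge N$ with $c_k(0)<s$, and then $m\ge1$ with $c_k(2^{-m})<s$. Now $c_{k+m-1}(1/2)<s$, and (1.7) gives $c_{k+m}(0)<t$, a contradiction.

### 2.3. *Descent in the Mean and the Speed of Convergence*

We first show how the classical supermartingale criterion [7, 14] follows from Theorem 1.1. Let $c:H\to[0,\infty)$ be measurable. Let $\rho:X\to[0,\infty)$ be bounded away from zero near each point outside $S$, and assume that
$$\int c(hx)\,\gamma(dx)\le c(h)-\rho(x_k)\qquad(\gamma\in f(h)).\tag{2.2}$$
Put $C(h,t)=\min\{1,c(h)/t\}$ for $t>0$, and $C(h,t)=1$ for $t\le0$. Then $(R_1)$ and $(R_2)$ hold, and $C(h,\infty)=0$.

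To check $(R_3)$ for $t\ge0$, let $\rho\ge\varepsilon>0$ on $U$, let $x_k\in U$, and take $s=t+\varepsilon$. If $c(h)\ge s$, then $C(h,s)=1$. Otherwise $t>0$, because $c(h)\ge\varepsilon$ by (2.2), and
$$C^\gamma(h,t)\le\frac{c(h)-\varepsilon}{t}\le\frac{c(h)}{t+\varepsilon}=C(h,s).$$
For $t<0$ take $s=0$.

Explicit pairs $(t,s)$ in (1.2) also bound the number of iterations spent in a given set.

THEOREM 2.4. *Let $C$ be nonnegative and satisfy $(R_2)$. Let $A\subseteq X$ be measurable and let $0=t_0<t_1<\cdots$. Assume that $C^\gamma(h,t_j)\le C(h,t_{j+1})$ for all $j$, all $h$ ending in $A$, and all $\gamma\in f(h)$. Then for an iteration sequence starting from $h$, the number $N_A$ of indices $k\ge l-1$ with $x_k\in A$ satisfies*
$$P(N_A\ge n)\le C(h,t_n).\tag{2.3}$$

*Proof.* Almost surely, every compatible sequence is nonnegative and nonincreasing. Suppose that $A$ is visited at times $k_1<\dots<k_n$. Applying (1.4) backwards gives $\xi_{k_n}\ge t_1$, then $\xi_{k_{n-1}}\ge t_2$, and finally $\xi_{l-1}\ge\xi_{k_1}\ge t_n$. Now use Lemma 1.1 with $r=t_n$. ∎

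The last example is covered by our conditions, but not by sure descent, by (2.2), or by distributions that descend in integer steps.

EXAMPLE 2.3. Let $X=\{0,1,2,\dots\}\cup\{\omega\}$ be the one-point compactification of the nonnegative integers. Put $S=\{0\}$, $l=1$, and
$$f(0)=\{\delta_0\},\qquad f(n)=\{\tfrac12\delta_{n-1}+\tfrac12\delta_{n+1}\}\quad(n\ge1),\qquad f(\omega)=\{\delta_1,\delta_2,\dots\}.$$
Let $\tau_n$ be the almost surely finite time needed to reach $0$ from $n$, and put $\psi(m)=m/(m+1)$. Give $n$ the law of $\psi(\tau_n)$ as its merit, and give $\omega$ the merit $\delta_1$.

For $t<1$ let $m\ge0$ be the least integer with $\psi(m)\ge t$, and put $s=\psi(m+1)$. Then $C(\omega,s)=1$, and for $n\ge1$,
$$C^\gamma(n,t)=P(\tau_n\ge m+1)=C(n,s).$$
For $t\ge1$ the left side of (1.2) vanishes. Thus $C$ descends on $X\setminus S$ at every level, and $(R_1)$–$(R_4)$ hold with no mass at $\infty$.

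The theorem of [2] does not apply to the possible transitions, since $1,2,1,2,\dots$ is a possible sequence. Condition (2.2) fails as well. The set $X\setminus S$ is compact, so $\rho$ would be bounded away from zero on it, and this would force $E\tau_1<\infty$.

Finally, no nonnegative merit function without mass at $\infty$ descends in unit steps on $X\setminus S$, in the manner of [10, 18]. Inequality (2.3), applied at $\omega$ with $t_j=j$, would give $\sup_nP(\tau_n\ge j)\to0$ as $j\to\infty$, whereas $\tau_n\ge n$.
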